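# Planar Multifacility Weber Problems with Barriers: An Exact Linear Program and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multifacility Weber problem, several new facilities are placed so as to minimize a weighted sum of their distances to existing facilities and to each other. We study this problem and its center version in a bounded polygonal region whose complement consists of barriers to travel.

The discretization that solves the single-facility problem fails here, since candidate sets may need exponential size. Nevertheless, for a block norm and a region without holes, the problem is equivalent to a linear program of polynomial size. For any norm that can be evaluated in polynomial time, such as the Euclidean norm, the problem without holes can be solved up to an error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Both cases remain polynomial in regions with holes if the homotopy class of the network of connections is prescribed. Without this prescription, the Weber problem is APX-hard in every region with at least one hole and for every norm.

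## 1 Introduction

New facilities often exchange goods with each other as well as with their customers, and their locations then have to be chosen together. In the unobstructed plane this model, which goes back to Miehle 1958 [18], is a convex program. For block norms it is a linear program (Ward and Wendell 1985 [21]). With barriers, neither the feasible region nor the objective function is convex, and it is natural to ask which barriers really make the problem hard.

Barrier problems have mostly been solved by discretization. Larson and Sadiq 1983 [16] and Batta, Ghose and Palekar 1989 [3] found finite dominating sets for the Manhattan metric. Hamacher and Klamroth 2000 [10] proved that, for one new facility, a block norm and convex polyhedral barriers, some point of a grid of polynomial size is optimal. Dearing, Klamroth and Segars 2005 [8] treated one facility with a convex nondecreasing function of the distances. None of these models has interaction between new facilities.

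For interacting facilities, Picard and Ratliff 1978 [19] reduced the rectilinear problem without barriers to minimum cuts. The result closest to ours is due to Chepoi 1996 [6], who gave a polynomial algorithm for simple rectilinear polygons with the Manhattan metric. For finite metric spaces the problem is known as minimum 0-extension, and its complexity was classified by Karzanov 1998, 2004 [14, 15] and Hirai 2016 [12]. Their tractable cases require any three points to have a median, which already fails for the Euclidean norm and for hexagonal norms. Maier and Hamacher 2019 [17] proved hardness results for forbidden regions, which may be crossed.

For the Euclidean norm in a simple polygon, the objective is convex along geodesics [4], so the proximal methods described by Bačák 2014 [2] converge. We know of no earlier running time polynomial in $\log(1/\varepsilon)$. Related polynomial algorithms concern a single path, either in a given homotopy class (Hershberger and Snoeyink 1994 [11]) or through a sequence of convex polygons (Dror et al. 2003 [9]).

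In this paper we show that the only obstacle to a polynomial algorithm is the decision on which side of the bounded barriers the connections pass. Without holes, or with a prescribed homotopy class, we solve the problem exactly for block norms, and with logarithmic dependence on the error for every polynomially computable norm. Otherwise the Weber problem is APX-hard, whatever the region and the norm.

Our linear program uses a grid like that of [10], but assigns to each facility a probability distribution on the grid points. It resembles the transportation relaxation of Chekuri et al. 2005 [5], except that movements within a cell may cancel. Contracting barycenters are familiar in spaces of nonpositive curvature (Sturm 2003 [20]). The main new step is a rounding that works for block norms and loses nothing despite this cancellation.

Section 2 introduces the problem. The linear program is derived in Section 3 and used for arbitrary norms in Section 4. The algorithm is completed in Section 5, and hardness is proved in Section 6.

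## 2 Multifacility location problems with barriers

Let $F\subset\mathbb R^2$ be a compact connected region bounded by finitely many pairwise disjoint simple closed polygons, with $P$ corners in total. The components of $\mathbb R^2\setminus F$ are the *barriers*. They need not be convex, and the bounded ones are called *holes*. For a norm $\gamma$, let $\gamma_{\mathcal B}(x,y)$ be the length of a shortest path from $x$ to $y$ in $F$.

The $n$ facilities are the nodes of a connected graph without loops and with edge set $E$. At least one of them is an *existing* facility with a given location, and the others are *new*. A finite set $W$ of nonnegative weight vectors defines
$$\Phi(\ell)=\max_{w\in W}\sum_{e\in E}w_e\ell_e .$$
A single vector gives the Weber objective, and one vector for each edge gives the center objective. We consider two problems.

- **(B)** Locate the new facilities in $F$ so as to minimize $\Phi(\ell)$, where $\ell_e=\gamma_{\mathcal B}(x_i,x_j)$ for $e=(i,j)$.
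- **(R)** In addition a *sketch* is given, that is, a polygonal drawing of the graph in $F$ with the existing facilities at their locations. Crossings are allowed. Minimize $\Phi$ of the edge lengths over all drawings obtained by deforming the sketch continuously in $F$, with the existing facilities kept fixed.

If $F$ has no hole, the two problems coincide.

In statements about running times, all data are rational and encoded in binary, and a block norm is given by the extreme points of its unit ball. We call a norm *polynomially computable* if $\gamma(\xi)$ can be approximated within $\eta$ in time polynomial in the size of $\xi$ and $\log(1/\eta)$. In this case an integer $\kappa$ with $\kappa^{-1}\|\xi\|_\infty\le\gamma(\xi)\le\kappa\|\xi\|_\infty$ is part of the input.

Let $\Sigma$ be the universal covering surface of $F$, so $\Sigma=F$ if there is no hole. It inherits corners, segments, directions and lengths from $F$, and we write $d$ for its distance function. When we subtract or average points of a convex piece of $\Sigma$, we use their coordinates in $F$.

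Choose a lift $x_i^0$ of each node of the sketch. An edge $e=(i,j)$ lifts to a path from $x_i^0$ to $g_ex_j^0$, where $g_e$ is a covering transformation. Problem (R) becomes
$$\min\ f(x)=\Phi(\ell(x)),\qquad \ell_e(x)=d(x_i,g_ex_j),\tag{1}$$
where $x_i\in\Sigma$ for new facilities and $x_i=x_i^0$ for existing ones.

Triangulate $F$ by diagonals into $\Theta$ triangles, and lift the triangulation to $\Sigma$. Its dual graph is a tree $\mathcal T$, and every diagonal separates $\Sigma$. A *patch* is a finite union of triangles that is connected in $\mathcal T$. A straight segment meets at most one lift of each triangle of $F$, and hence at most $\Theta$ triangles of $\Sigma$.

Fix triangles $T_i^0\ni x_i^0$, and let $\Lambda$ be the largest $\mathcal T$-distance between $T_i^0$ and $g_eT_j^0$ over all edges. Then $\Lambda$ is polynomially bounded in the size of the input. Triangles and covering transformations are stored as walks in the dual graph of the triangulation of $F$.

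For $x\in\Sigma$, let $K_x\subseteq\mathbb R^2$ be the cone of feasible directions. It is convex unless $x$ is a *reflex* corner, where its angle lies strictly between $\pi$ and $2\pi$. Angles $\angle(\xi,\xi')$ are measured inside $K_x$. Near $x$, the surface $\Sigma$ is isometric to $K_x$ with the metric
$$d_x(\xi,\xi')=\begin{cases}\gamma(\xi-\xi')&\text{if }\angle(\xi,\xi')\le\pi,\\ \gamma(\xi)+\gamma(\xi')&\text{otherwise.}\end{cases}$$
A polygonal path is *taut* if, at each inner point, the two directions in which it leaves that point form an angle of at least $\pi$. We use the following standard facts [4, 11].

**(T1)** Any $x,y\in\Sigma$ are joined by a unique taut path $[x,y]$. It bends only at reflex corners and is a shortest path for every norm. It lies in every patch containing $x$ and $y$, and can be computed in polynomial time from such a patch.

**(T2)** For fixed $x$, the initial direction of $[x,y]$ depends continuously on $y\ne x$. Consequently, every bend of $[x,y]$ persists under small perturbations of $x$ and $y$.

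**(T3)** Let $s$ be the initial direction of $[x,y]$, let $0\neq\xi\in K_x$, and let $x'=x+\tau\xi$ with $\tau>0$ small. If $\angle(s,\xi)\ge\pi$, then $[x',y]$ passes through $x$. Otherwise there is a point $v\neq x$ on the first segment of $[x,y]$ such that the triangle $xx'v$ lies in $\Sigma$, and $[x',y]$ is the segment $x'v$ followed by $[v,y]$. The point $v$ does not depend on $\tau$ and is either a corner or $y$.

In (T3), $v$ is the first corner after $x$ at which the boundary touches the first segment from the side of $\xi$. If there is no such corner, $v$ is the end of that segment.

We will also need *restricted problems*, in which each $x_i$ is confined to a region $S_i$. Such a region is *admissible* if it is a patch or a convex polygon inside one triangle. The polygon may degenerate, and $S_i=\{x_i^0\}$ for existing facilities. The optimal value of the restricted problem is denoted by $z(S,\gamma)$.

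The following example shows that the discretization of [10] has no counterpart of polynomial size.

**Example 1.** Let $F$ be a triangle with an existing facility at each corner. In barycentric coordinates put $\gamma(\xi)=\frac12(|\xi_1|+|\xi_2|+|\xi_3|)$. Add three new facilities, each joined with high priority to the ends of one side. This confines them to the sides, at points $(0,a,1-a)$, $(1-b,0,b)$ and $(c,1-c,0)$. Join them to each other with lower priority. Their mutual distances add up to
$$\max(1-b,c)+\max(a,1-c)+\max(1-a,b)\ge\tfrac32,$$
with equality only for $a=b=c=\frac12$.

Repeat the construction with still lower priorities in any of the four resulting triangles. Since the objectives are convex and piecewise linear, the priorities can be realized by finite weights. With $3k$ new facilities, the unique optimal solution can thus be made to contain any prescribed new vertex of the $k$-fold midpoint subdivision of $F$. A candidate set that is valid for all weights therefore has at least $4^k/2$ points.

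## 3 An exact linear program for barrier problems with block norms

In this section $\gamma$ is a block norm. The *grid directions* are the directions of the extreme points of its unit ball and both directions of every edge of the triangulation. We list them counterclockwise as $r_k$, $k\in\mathbb Z$, with $\gamma(r_k)=1$ and $r_{k+h}=-r_k$. Note that $h\ge3$.

A *sector* is the cone spanned by $r_k$ and $r_{k+1}$, and $\gamma$ is linear on each sector. For a direction $s$, let $I(s)$ be the ray through $s$ if $s$ is a grid direction, and the sector containing $s$ otherwise.

Draw all lines through the corners of $F$ in the grid directions. For each convex region $S_i$, add the lines through its sides, or two or three lines if it is a point or a segment. These lines cut $F$ into closed convex *cells*, whose vertices are the *grid points*. We lift this grid to $\Sigma$. Every $S_i$ is then a union of faces of the grid.

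Our first aim is to attach to $x$ and $y$ a vector $L_x(y)$ that points from $x$ towards $y$ and depends affinely on $y$ in each cell. Let a traveller follow $[x,y]$, turning continuously at each bend. As soon as the heading coincides with a grid direction, which may happen at the start or during a turn, the traveller keeps this heading and ignores all barriers. The trip ends when its length is $d(x,y)$. We define $L_x(y)\in\mathbb R^2$ as the total displacement, with $L_x(x)=0$.

If $s$ is the initial direction of $[x,y]$, all headings lie in $I(s)$. Therefore
$$L_x(y)\in I(s)\subseteq K_x,\qquad \gamma(L_x(y))=d(x,y).\tag{2}$$
If $[x,y]$ is straight, then $L_x(y)=y-x$.

**Lemma 1** *For fixed $x$, the map $L_x$ is affine on each cell, and its linear part has operator norm at most $1$ with respect to $\gamma$. If $x$ is a corner, then $L_x$ maps each cell into a single sector of $K_x$.*

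**Proof:** Near $x$ we have $L_x(y)=y-x$. Let $y\neq x$ and $y'=y+\tau\xi$ with $\tau$ small. By (T3), $[x,y']$ consists of $[x,v]$ and the segment $vy'$, where $v$ is $y$, $x$, or a corner on the last segment of $[x,y]$.

For $v=y$, the vector $L_x(y')-L_x(y)$ has norm $\tau\gamma(\xi)$. For $v=x$, it equals $\tau\xi$. In the remaining case
$$L_x(y')=L_x(v)+\gamma(y'-v)\,r(y'),\tag{3}$$
where $r(y')$ is the final heading of the traveller, normalized to length $1$. If the heading is already fixed on arrival at $v$, then $r(y')$ is constant. Otherwise it is the direction of $y'-v$ until the turn at $v$ reaches a grid direction, and that grid direction from then on. In both cases it is continuous in $\tau$. Hence $L_x$ is continuous along segments.

Now let $y$ lie in the interior of a cell. The case $v=y$ then occurs only if $\xi$ prolongs the last segment, and we take the start of that segment as $v$ instead. If $v$ is a corner, then $y-v$ is not a grid direction. So $y'-v$ stays in the interior of one sector, where $\gamma=\langle u,\cdot\rangle$ for some $u$ of dual norm $1$.

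It follows that $L_x(y')-L_x(y)=\tau\xi$ if $[x,y]$ is straight or the traveller meets no grid direction on it. Otherwise (3) gives $L_x(y')-L_x(y)=\tau\langle u,\xi\rangle r$, where $r$ is the first grid direction met. Neither the case nor $u$ and $r$ depend on $\xi$. Thus $L_x$ is affine along every segment in the interior of the cell, with a linear part of norm at most $1$. By continuity along segments, it is affine on the closed cell.

Finally, let $x$ be a corner. The initial direction changes between $y$ and $y'$ only if $v=x$, and then it is not a grid direction. Hence $I(s)$ is constant on the interior of the cell, and (2) applies. □

The next lemma shows that two points moving towards a common target approach each other.

**Lemma 2** *Let $x,y\in\Sigma$ and $\xi\in K_x$ with $\gamma(\xi)=1$. If $\tau>0$ is sufficiently small and $x'=x+\tau\xi$, then for all sufficiently small $t>0$*
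$$d\big(x+tL_x(y),\;x'+tL_{x'}(y)\big)\le(1-t)\tau .$$

**Proof:** Put $L=L_x(y)$ and $L'=L_{x'}(y)$. In $K_x$, the two points are $a=tL$ and $a'=\tau\xi+tL'$. If $y\ne x$, let $s$ be the initial direction of $[x,y]$, with $\gamma(s)=1$.

*Case a: $y=x$ or $\angle(s,\xi)\ge\pi$.* The path $[x',y]$ passes through $x$. By (2), $\gamma(L')=\tau+\gamma(L)$ and $-L'\in I(\xi)$. For small $t$ also $a'\in I(\xi)$, so $\gamma(a')=\tau-t\gamma(L')$ by linearity. Hence $d_x(a,a')\le\gamma(a)+\gamma(a')=(1-t)\tau$.

In the other two cases, $\angle(s,\xi)<\pi$ and $v$ is the point given by (T3).

*Case b: $\xi=s$, or $s$ is not a grid direction.* The two travellers reach $v$ with the same heading, or with headings in the interior of the same sector. Their displacements after $v$ therefore agree. Hence $L'=L-\tau\xi$ and $a'-a=(1-t)\tau\xi$.

If $\angle(L,\xi)\le\pi$, the segment $aa'$ lies in $K_x$ and we are done. Otherwise $-\xi$ lies strictly between $s$ and $L$, and so in the interior of $I(s)$. Then $-a$ and, for small $t$, also $a'$ belong to $-I(s)$. Consequently
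$$d_x(a,a')\le\gamma(-a)+\gamma(a')=\gamma(a'-a)=(1-t)\tau .$$

*Case c: $s$ is a grid direction and $\xi\ne s$.* Let $r$ be the grid direction next to $s$ on the side opposite to $\xi$. The traveller from $x$ keeps the heading $s$. The traveller from $x'$ starts in the interior of the sector spanned by $s$ and $r$, and all later headings stay in this sector. Both cover the length $d(v,y)$ after $v$. Hence, for some $\beta\geq0$,
$$L'=L-\tau\xi+\beta(r-s),\qquad a'-a=(1-t)\tau\xi+t\beta(r-s).$$
Write $\xi=\alpha s-\alpha'(r-s)$, where $\alpha'>0$ by the choice of $r$. Let $u$ be the functional that represents $\gamma$ on the sector, so that $\langle u,s\rangle=\langle u,r\rangle=1$. The convex function $\lambda\mapsto\gamma(\alpha s+\lambda(r-s))$ is at least $|\langle u,\alpha s+\lambda(r-s)\rangle|=|\alpha|$, which is its value at $0$. It is therefore nonincreasing for $\lambda\le0$.

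For small $t$ this gives $\gamma(a'-a)\le(1-t)\tau$. The segment $aa'$ lies in $K_x$, because $a$ is a multiple of $s$ and $a'$ is close to $\tau\xi$. □

We want to average the vectors $L_x(y)$ over several targets $y$. At a reflex corner the ordinary mean may point into a barrier, so we use a mean that clips extreme directions. All measures below have finite support.

**Lemma 3** *For each $x$ there are finitely many maps $\pi_p:K_x\to\mathbb R^2$, each linear with norm at most $1$ on every sector of $K_x$, and a map $m_x$ from the probability measures on $K_x$ to $K_x$, with the following properties.*

1. *$d_x(m_x(\nu),m_x(\nu'))\le\max_p\gamma\big(\int\pi_p\,d\nu-\int\pi_p\,d\nu'\big)$.*
2. *$m_x$ commutes with multiplication by positive scalars. If $K_x$ is convex, $m_x$ is the ordinary mean.*
3. *If $x$ is reflex and $\nu$ is supported in a cone $C$ formed by consecutive sectors of $K_x$, then $m_x(\nu)\in C$. If the angle of $C$ is at most $\pi$, then $m_x(\nu)$ is the ordinary mean.*

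**Proof:** For convex $K_x$, take the ordinary mean and the identity map. Otherwise, number the grid directions in $K_x$ as $r_0,\dots,r_q$, where $q>h$. Write each vector of $K_x$ as a nonnegative combination of the two generators of its sector. Averaging the coefficients over $\nu$ gives a vector $\beta\in\mathbb R_+^{q+1}$.

For $0\le p\le q-h$, let $k[p]$ be the integer in $[p,p+h]$ closest to $k$, and put
$$\Pi_p\beta=\sum_k\beta_k\,r_{k[p]},\qquad c_p(\beta)=\sum_k\beta_k\,|k-k[p]| .$$
Let $\pi_p$ be linear on the sectors with $\pi_p(r_k)=r_{k[p]}$. On each sector it is either the identity or a map $\xi\mapsto\gamma(\xi)r$, and $\int\pi_p\,d\nu=\Pi_p\beta$. Its values lie in the half-plane $H_p\subset K_x$ spanned by $r_p,\dots,r_{p+h}$.

Put $\Delta_p=\sum_{k\le p}\beta_k-\sum_{k>p+h}\beta_k$. Since $r_{k+h}=-r_k$, we have
$$c_{p+1}(\beta)-c_p(\beta)=\Delta_p,\qquad \Pi_{p+1}\beta-\Pi_p\beta=\Delta_p\,(r_{p+1}-r_p).$$
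As $\Delta_p$ is nondecreasing in $p$, the minimizers of $c_p(\beta)$ are consecutive, and they all give the same vector $\Pi_p\beta$. We define $m_x(\nu)$ to be this vector. Property 2 is clear.

For property 1, divide the segment from $\beta$ to $\beta'$ into finitely many closed pieces, on each of which one index $p$ is minimizing. Each piece is mapped linearly into the convex set $H_p$. The image is thus a path in $K_x$ of length at most $\max_p\gamma(\Pi_p(\beta-\beta'))$.

For property 3, let $C$ extend from $r_a$ to $r_b$. If $b-a\le h$, some $p$ has $c_p(\beta)=0$, and $\Pi_p\beta$ is the ordinary mean. Otherwise $\Delta_p\le0$ for $p<a$ and $\Delta_p\ge0$ for $p\ge b-h$. So some minimizer lies in $[a,b-h]$, and for it $H_p\subseteq C$. □

For a probability measure $\mu$ on $\Sigma$, define the *drift* $D_x(\mu)\in K_x$ by applying $m_x$ to the image of $\mu$ under $L_x$. The drift is invariant under covering transformations, and $D_x(\delta_y)=L_x(y)$ for the point mass $\delta_y$.

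**Lemma 4**

1. *If $S$ is admissible and contains $x$ and the support of $\mu$, then $x+tD_x(\mu)\in S$ for small $t>0$. If $S$ is a convex polygon in a triangle, then $x+D_x(\mu)$ is the ordinary mean of $\mu$.*
2. *Let $\mu,\nu$ be probability measures with $\mu-\nu=\sum_c\eta_c$, a finite sum in which $\eta_c$ is a signed measure of total mass $0$ on the cell $c$. Put $\lambda=\sum_c\gamma\big(\sum_y\eta_c(y)\,y\big)$. Then for all $x,x'\in\Sigma$ and all sufficiently small $t>0$*
$$d\big(x+tD_x(\mu),\;x'+tD_{x'}(\nu)\big)\le(1-t)\,d(x,x')+t\lambda.\tag{4}$$

**Proof:** 1. If $S$ is a convex polygon in a triangle, then $L_x(y)=y-x$ on $S$, and $m_x$ is the ordinary mean by Lemma 3.

If $S$ is a patch, its cone of feasible directions at $x$ consists of consecutive sectors. This cone is convex unless $x$ is reflex. By (T1) and (2) it contains $L_x(y)$ for all $y\in S$, so by Lemma 3 it contains $D_x(\mu)$.

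2. We first prove
$$d\big(x+tD_x(\mu),\;x'+tD_{x'}(\mu)\big)\le(1-t)\,d(x,x').\tag{5}$$
It suffices to do so for $x'=x+\tau\xi$ with $\gamma(\xi)=1$ and $\tau$ small depending on $x$, $\xi$ and $\mu$. Indeed, by compactness any taut path can be divided into finitely many pieces of this kind, with either end of a piece in the role of $x$. The inequalities for the pieces add up.

So choose $\tau$ such that $x'$ is not a corner and Lemma 2 holds for all $y$ in the support of $\mu$. Let $\rho$ and $\rho'$ be the distributions in $K_x$ of $a_y=tL_x(y)$ and $a'_y=\tau\xi+tL_{x'}(y)$. Then $m_x(\rho)=tD_x(\mu)$. For small $t$, the measure $\rho'$ is supported in two consecutive sectors. Thus $m_x(\rho')$ is its ordinary mean, which is $\tau\xi+tD_{x'}(\mu)$.

The maps $\pi_p$ are $1$-Lipschitz with respect to $d_x$. Lemmas 3 and 2 therefore give
$$d_x(m_x(\rho),m_x(\rho'))\le\sum_y\mu(y)\,d_x(a_y,a'_y)\le(1-t)\tau,$$
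which proves (5).

Now let $x'$ be arbitrary. By Lemmas 1 and 3, each map $\pi_p\circ L_{x'}$ is affine on every cell, with a linear part of norm at most $1$. Its integral against $\eta_c$ thus has norm at most $\gamma(\sum_y\eta_c(y)y)$. Lemma 3 yields $d_{x'}(D_{x'}(\mu),D_{x'}(\nu))\le\lambda$. Together with (5), this proves (4). □

Cutting a path $[y,y']$ into pieces that lie in cells gives a decomposition of $\delta_y-\delta_{y'}$ with $\lambda\le d(y,y')$. This has the following consequence.

**Corollary 1** *Let $x$ and $y$ be feasible for a restricted problem with admissible regions and a block norm. For small $t>0$, the points $x_i^t=x_i+tL_{x_i}(y_i)$ are feasible and satisfy $\ell(x^t)\le(1-t)\ell(x)+t\,\ell(y)$.*

We can now state the linear program. For each edge $e=(i,j)$, choose a patch $R_e$ containing $S_i$ and $g_eS_j$. The variables are

- a probability vector $\mu_i$ on the grid points of $S_i$, for each facility $i$;
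- a real vector $\eta_{ec}$ on the vertices of $c$, for each edge $e$ and each cell $c\subseteq R_e$;
- a number $\lambda_e$ for each edge $e$.

The program is
$$\begin{aligned}
\min\ &\Phi(\lambda)\\
\text{s.t. }&\mu_i-g_e\mu_j=\sum_c\eta_{ec}&&\text{for all }e=(i,j),\\
&\sum_p\eta_{ec}(p)=0&&\text{for all }e,\,c,\\
&\sum_c\gamma\Big(\sum_p\eta_{ec}(p)\,p\Big)\le\lambda_e&&\text{for all }e.
\end{aligned}\tag{LP}$$
The functions $\gamma$ and $\Phi$ are maxima of explicitly given linear functions, so this is a linear program after the usual introduction of auxiliary variables. Each triangle contains polynomially many cells. Hence the size of (LP) is polynomial in the input and in the descriptions of the $S_i$ and $R_e$.

**Theorem 1** *Let $\gamma$ be a block norm and let the regions $S_i$ be admissible. A vector $\lambda$ is part of a feasible solution of (LP) if and only if there are locations $x_i\in S_i$ with $\ell(x)\le\lambda$. The optimal value of (LP) is therefore $z(S,\gamma)$, and optimal locations can be computed in polynomial time.*

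*In particular, if $F$ has no hole, then (B) with a block norm is solved by a linear program of polynomial size.*

**Proof:** Let $x$ be given. Represent each $x_i$ by a probability vector $\mu_i$ with mean $x_i$ on the vertices of the smallest face containing $x_i$. Cut $[x_i,g_ex_j]$ into pieces that lie in cells of $R_e$, and represent the division points in the same way. Let $\eta_{ec}$ be the sum, over the pieces assigned to $c$, of the differences of the vectors representing their ends. This is feasible for every $\lambda\ge\ell(x)$.

Conversely, let $(\mu,\eta,\lambda)$ be feasible. Choose $x$ in the compact set $\prod_iS_i$ to minimize
$$\Delta(x)=\max_e\,(\ell_e(x)-\lambda_e).$$
By Lemma 4, the points $x_i^t=x_i+tD_{x_i}(\mu_i)$ are feasible for small $t>0$, and
$$\ell_e(x^t)\le(1-t)\ell_e(x)+t\lambda_e\quad\text{for all }e.\tag{6}$$
Thus $\Delta(x^t)\le(1-t)\Delta(x)$. By the choice of $x$, this forces $\Delta(x)\le0$.

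To compute locations, treat the patches $S_i$ one after the other. Replace each by one of its triangles without changing the optimal value, which we test by solving (LP). When all regions are convex polygons in triangles, take an optimal solution of (LP) and let $x_i$ be the mean of $\mu_i$. Then $D_{x_i}(\mu_i)=0$, so (6) gives $\ell(x)\le\lambda$.

For the last statement, take $R_e=F$ for all edges and $S_i=F$ for all new facilities. □

Theorem 1 describes all attainable vectors of upper bounds on the distances. For block norms in regions without holes, it therefore also covers distance constraints and multicriteria versions of (B).

## 4 Barrier problems with arbitrary norms

Approximating a norm within a factor $1+\varepsilon$ may require a number of facets that is exponential in $\log(1/\varepsilon)$. We show that only polynomially many facets matter, and that bisection finds enough of them.

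Let $\gamma$ be a block norm, and let $u_k$, $k\in\mathbb Z/2H\mathbb Z$, be the extreme points of its dual unit ball in cyclic order. An index set $J$ is *symmetric* if it contains $0$ and $1$ and is invariant under $k\mapsto k+H$. Such a set defines a block norm $\gamma_J=\max_{k\in J}\langle u_k,\cdot\rangle\le\gamma$.

**Lemma 5** *For admissible regions $S_i$ there is a symmetric set $J^*$ with $z(S,\gamma_{J^*})=z(S,\gamma)$ and*
$$|J^*|\le Q:=4\,(4|E|+5n+P^2+3).$$

**Proof:** Fix $\varepsilon\in(0,1)$. Choose a norm $\gamma'$, differentiable away from $0$, with $(1-\varepsilon)\gamma\le\gamma'\le\gamma$. For sufficiently small $\sigma>0$, the function
$$\Psi(\ell)=\sigma\log\sum_{w\in W}\exp\Big(\sigma^{-1}\sum_ew_e\sqrt{\ell_e^2+\sigma^2}\Big)$$
differs from $\Phi$ by at most $\varepsilon$ on $\mathbb R_+^E$. It is convex, differentiable and nondecreasing there.

Let $\ell'$ denote the edge lengths for $\gamma'$, and let $x$ minimize $\Psi(\ell'(\cdot))$ over $\prod_iS_i$. Put $\omega=\nabla\Psi(\ell'(x))\ge0$. Edges of length $0$ have $\omega_e=0$ and are omitted from the sums below.

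For an edge $e$ at facility $i$, let $s_{ei}$ be the direction in which its taut path leaves this end. For a norm $\theta$, define
$$\varphi^\theta_{ei}(\xi)=\begin{cases}-\langle\nabla\gamma'(s_{ei}),\xi\rangle&\text{if }\angle(s_{ei},\xi)\le\pi,\\ \theta(\xi)&\text{otherwise.}\end{cases}$$
By (T3), $\varphi^{\gamma'}_{ei}(\xi)$ is the derivative of $\ell'_e$ when $x_i$ alone moves in direction $\xi$. Let $C_i$ be the cone of feasible directions of $S_i$ at $x_i$. Optimality of $x$ gives
$$\sum_{e\ni i}\omega_e\varphi^{\gamma'}_{ei}(\xi)\ge0\qquad(\xi\in C_i).$$

Cut $C_i$ along the directions $-s_{ei}$ and the coordinate axes into at most $\deg(i)+5$ closed convex cones. On each of them the sum has the form $\alpha\gamma'(\xi)-\langle b,\xi\rangle$ with constants $\alpha\ge0$ and $b$. By the minimax theorem, there is a vector $u$ in the dual unit ball of $\gamma'$ such that $\alpha\langle u,\xi\rangle-\langle b,\xi\rangle\ge0$ on that cone.

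Let $U$ consist of these vectors $u$, of the gradients $\nabla\gamma'(s)$ for all segments $s$ of the taut paths, and of two linearly independent vectors from the dual unit ball of $\gamma'$. All segments except the first and last of each path join two corners. Hence $|U|\le4|E|+5n+P^2+2$.

The block norm $\theta=\max_{u\in U}|\langle u,\cdot\rangle|$ satisfies $\theta\le\gamma'$. Its edge lengths $\ell^\theta$ agree with $\ell'$ at $x$, and by construction
$$\sum_{e\ni i}\omega_e\varphi^{\theta}_{ei}(\xi)\ge0\qquad(\xi\in C_i).\tag{7}$$

Now let all facilities move simultaneously in directions $\xi_i\in C_i$. For an edge $e=(i,j)$ of positive length and small $t>0$, we have
$$\ell_e^\theta(x+t\xi)\ge\ell_e^\theta(x)+t\big(\varphi^\theta_{ei}(\xi_i)+\varphi^\theta_{ej}(\xi_j)\big).\tag{8}$$
Indeed, by (T2) the new taut path passes through all bends of the old one. It also passes through the old end point at each end with $\angle(s_{ei},\xi_i)>\pi$, and such an end adds the length $t\theta(\xi_i)$. At any other end, $\nabla\gamma'(s_{ei})$ is a subgradient of $\theta$ at $s_{ei}$. It gives the required lower bound on the part of the path up to the first of the points just listed, or on the whole path if there is no such point.

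By (7), (8) and the convexity of $\Psi$, we obtain $\Psi(\ell^\theta(x+t\xi))\ge\Psi(\ell^\theta(x))$. Apply this to the directions that Corollary 1 provides for the norm $\theta$ and any feasible $y$. It follows that $\Psi(\ell^\theta(y))\ge\Psi(\ell^\theta(x))=\Psi(\ell'(x))$. Consequently
$$z(S,\theta)\ge z(S,\gamma')-2\varepsilon\ge(1-\varepsilon)z(S,\gamma)-2\varepsilon .$$

Each $u\in U$ lies in the convex hull of $0$ and two of the $u_k$. So there is a symmetric set $J$ with $|J|\le Q$ and $\theta\le\gamma_J\le\gamma$. As there are only finitely many index sets, one of them works for arbitrarily small $\varepsilon$. □

We say that a block norm is given *implicitly* if two operations take polynomial time: computing $u_k$ from $k$, and computing, for a rational $\xi$, an index $k(\xi)$ with $\gamma(\xi)=\langle u_{k(\xi)},\xi\rangle$.

**Lemma 6** *For an implicitly given block norm and admissible regions, $z(S,\gamma)$ can be computed in time polynomial in the size of the restricted problem and $\log H$.*

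**Proof:** Start with $J=\{0,1,H,H+1\}$. A *gap* is a maximal cyclic interval of indices outside $J$. In each round, use Theorem 1 to compute an optimal solution $x$ for $\gamma_J$. For each segment $s$ of its taut paths with $k(s)\notin J$, add to $J$ a middle index of the gap containing $k(s)$, together with the opposite index.

Suppose that $z(S,\gamma_J)<z(S,\gamma)$. By Lemma 5, $x$ has a larger objective value for $\gamma_{J^*}$ than for $\gamma_J$. Taut paths do not depend on the norm, so there are a segment $s$ and an index $k^*\in J^*$ with $\langle u_{k^*},s\rangle>\gamma_J(s)$.

The indices $k$ with $\langle u_k,s\rangle>\gamma_J(s)$ form a cyclic interval. It avoids $J$ and contains both $k^*$ and $k(s)$. Hence the gap containing $k^*$ is halved in this round. For each $k^*$ this can happen at most $\log_2(2H)+1$ times.

After $Q\lceil\log_2(2H)+1\rceil$ rounds we therefore have $z(S,\gamma_J)=z(S,\gamma)$. Each round adds only polynomially many indices. □

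**Lemma 7** *For a polynomially computable norm $\gamma$ and $\varepsilon\in(0,1)$, there is an implicitly given block norm $\hat\gamma$ with $|\hat\gamma-\gamma|\le\varepsilon\gamma$ and $\log H=O(1+\log(\kappa/\varepsilon))$. Its two operations take time polynomial also in $\log(1/\varepsilon)$.*

**Proof:** Let $\sigma$ be the largest power of $2$ not exceeding $\varepsilon/(3\kappa^2)$. Let $q_k$ be the points on the boundary of $[-1,1]^2$ with coordinates in $\sigma\mathbb Z$, in cyclic order. Define rational numbers $a_k$, equal at opposite points, by approximating $\gamma(q_k)+\sigma\|q_k\|_2$ with an error below $\sigma^3/12$. Let $\hat\gamma$ be linear on each cone spanned by $q_k$ and $q_{k+1}$, with $\hat\gamma(q_k)=a_k$.

We have $q_{k-1}+q_{k+1}=c_kq_k$, where $c_k=2-\sigma$ at the corners of the square and $c_k=2$ elsewhere. Every norm satisfies $\|q_{k-1}\|+\|q_{k+1}\|\ge c_k\|q_k\|$, and the Euclidean norm does so with a slack of at least $\sigma^2/3$. Hence $a_{k-1}+a_{k+1}>c_ka_k$, so $\hat\gamma$ is a norm with one facet for each cone.

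On the boundary of the square, $|\hat\gamma-\gamma|\le3\kappa\sigma\le\varepsilon\gamma$. Each facet is computed from two values $a_k$, and the cone containing a given vector is found by rounding. □

## 5 A polynomial algorithm for prescribed routing

If $F$ has holes, then $\Sigma$ is infinite, and we still have to find patches of polynomial size that contain an optimal solution. We first bound how far the facilities have to move from the sketch.

**Lemma 8** *For every norm, problem (1) has an optimal solution in which each $x_i$ lies in a triangle at $\mathcal T$-distance at most $n(\Lambda+\Theta)$ from $T_i^0$.*

**Proof:** We use two observations.

(i) *If two points different from $o$ move by the same small distance $t$ along their taut paths to $o$, their distance does not increase.*

Let $o$ itself stay fixed. As in the proof of (5), it suffices to treat $x$ and $x'=x+\tau\xi$. If $x$ lies on $[x',o]$, the claim is clear. Otherwise, by (T3), both points move straight towards $v$ inside the triangle $xx'v$. Let $v+a$ and $v+a'$ be their new positions, and assume by symmetry that $\gamma(a)\ge\gamma(a')>0$. Then
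$$x-x'=\Big(1+\frac t{\gamma(a)}\Big)(a-a')-t\Big(\frac1{\gamma(a')}-\frac1{\gamma(a)}\Big)a'.$$
The last term has norm $t(\gamma(a)-\gamma(a'))/\gamma(a)\le t\gamma(a-a')/\gamma(a)$. Hence $\gamma(x-x')\ge\gamma(a-a')$.

(ii) *If the $\mathcal T$-paths from a triangle $T\ni y$ to triangles $T'$ and $T''$ share their first $\Theta$ edges, then the taut paths from $y$ to all points of $T'\cup T''$ have the same initial direction.*

All these paths meet the diagonal $Z$ that corresponds to the $\Theta$-th edge. A path from $y$ to $Z$ meets $\Theta+1$ triangles, so it is not straight. By (T2), the initial direction of $[y,z]$ is locally constant in $z\in Z$, and hence constant.

Now take any solution $x$. The solutions $y$ with $\ell(y)\le\ell(x)$ form a compact set, because the graph is connected and has a fixed node. Choose one that minimizes $\sum_id(y_i,x_i^0)$. Pick triangles $T_i\ni y_i$, with $T_i=T_i^0$ for existing facilities, and let $\rho_i$ be the $\mathcal T$-distance from $T_i$ to $T_i^0$.

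Suppose that some $\rho_i$ exceeds $n(\Lambda+\Theta)$. Then there is a nonempty set $A$ of new facilities with $\rho_i>\rho_j+\Lambda+\Theta$ for all $i\in A$ and $j\notin A$. Move each $y_i$, $i\in A$, by a small distance $t$ along $[y_i,x_i^0]$. Consider an edge $e=(i,j)$ with $i\in A$, reversing it if necessary.

- If $j\notin A$, the $\mathcal T$-paths from $T_i$ to $T_i^0$ and to $g_eT_j$ share at least $\rho_i-\rho_j-\Lambda>\Theta$ edges. By (ii), $y_i$ moves along $[y_i,g_ey_j]$, so $\ell_e$ decreases.
- If $j\in A$, the $\mathcal T$-paths from $g_eT_j$ to $g_eT_j^0$ and to $T_i^0$ share at least $\rho_j-\Lambda>\Theta$ edges. By (ii), both $y_i$ and $g_ey_j$ move towards $x_i^0$. By (i), $\ell_e$ does not increase.

This contradicts the choice of $y$. So every solution is dominated by one in the compact set described in the lemma, and this set contains an optimal solution. □

The number of triangles within this distance may be exponential. The following algorithm inspects only polynomially many of them.

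**Patch Algorithm for (R) with an explicit or implicit block norm:**

1. Set $S_i:=T_i^0$ for all new facilities.
2. Repeat $n^2(\Lambda+\Theta)$ times:
   - Find triangles $T_i\subseteq S_i$ such that confining the new facilities to them does not change the value $z(S,\gamma)$.
   - Add to each $S_i$ all triangles that meet $T_i$.
3. **Output:** the patches $S_i$.

The triangles $T_i$ are found one facility at a time, by evaluating restricted problems with Theorem 1 or Lemma 6.

**Theorem 2** *Consider problem (R), or problem (B) in a region without holes. The region, the graph, the weights and the norm are part of the input.*

1. *For a block norm, an optimal solution can be computed in polynomial time.*
2. *For a polynomially computable norm and $\varepsilon\in(0,1)$, a solution whose value exceeds the optimum by at most $\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

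**Proof:** Consider the Patch Algorithm. The sets $S_i$ remain patches and gain at most $3\Theta$ triangles in each iteration. For $R_e$ we take the union of $S_i$, $g_eS_j$ and the $\mathcal T$-path from $T_i^0$ to $g_eT_j^0$. The running time is therefore polynomial.

Let $x^*$ be the optimal solution from Lemma 8. For a new facility $i$, let $S_i^*$ be the patch formed by the shortest $\mathcal T$-path from $T_i^0$ to a triangle containing $x_i^*$. Suppose that $z(S,\gamma)>f(x^*)$ in some iteration. Let $x$ be an optimal solution of the restricted problem with $x_i\in T_i$.

Apply Corollary 1 to $x$ and $x^*$, with the patches $S_i\cup S_i^*$ as regions. For all small $t$ we have $f(x^t)<f(x)$, so some $x_i^t$ lies in $S_i^*\setminus S_i$. Hence $x_i$ belongs to a triangle of $S_i^*$ that is not yet part of $S_i$, and this triangle is added.

Initially there are at most $n^2(\Lambda+\Theta)$ such triangles in total. So the final patches contain an optimal solution of (1). Statement 1 now follows from Theorem 1.

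For statement 2, the value of the sketch bounds the optimum by a number of polynomial encoding length. We can thus apply Lemma 7 with an accuracy $\varepsilon'$ of polynomial encoding length such that any $\varepsilon/4$-optimal solution for $\hat\gamma$ is $\varepsilon$-optimal for $\gamma$.

Run the Patch Algorithm for $\hat\gamma$, and then confine each new facility to one triangle without changing the value. Repeatedly divide these triangles at the midpoints of their sides. For each facility in turn, keep one of the four parts that preserves the value, as tested by Lemma 6. The diameters are halved each time. After polynomially many steps, arbitrary points of the remaining triangles form an $\varepsilon/4$-optimal solution for $\hat\gamma$. □

## 6 Hardness of barrier problems with a hole

In the three-terminal cut problem, the nodes of a graph with nonnegative integer weights receive labels $0,1,2$. Three terminals have prescribed, distinct labels, and the total weight of the edges with differently labelled ends is minimized. Dahlhaus et al. 1994 [7] proved this problem MAX SNP-hard. By [1], there is a constant $c_0>1$ such that approximating its optimal value within the factor $c_0$ is NP-hard. As in Karzanov's work on finite metrics [14], the absence of a median for three points is what allows a reduction from a cut problem.

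**Theorem 3** *There is a constant $c>1$ with the following property. For every region $F$ with at least one hole and every norm $\gamma$, there are three rational points in $F$ such that approximating the optimal value of (B) within the factor $c$ is NP-hard, for the Weber objective and with these three points as the only existing facilities.*

**Proof:** Fix a point inside a hole. Let $F'$ be the infinite cyclic cover of $F$ defined by the winding number about this point. Denote its distance function by $d'$ and its generating transformation by $g$. The minimum of $d'(x,gx)$ is attained and positive. We scale $\gamma$ so that it equals $3$.

A closed polygon with winding number $k$ splits into simple closed polygons and doubly traversed segments, each with winding number $0$ or $\pm1$. Therefore $d'(x,g^kx)\ge3|k|$ for all $x$ and $k$.

Extend a path attaining the minimum periodically to a curve $p:\mathbb R\to F'$, parametrized by length, with $p(t+3)=g\,p(t)$. By the last inequality, $p$ is shortest between any two of its points. Its Busemann function
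$$b(x)=\lim_{t\to\infty}\big(t-d'(x,p(t))\big)$$
is $1$-Lipschitz and satisfies $b(p(t))=t$ and $b(gx)=b(x)+3$. It induces a $1$-Lipschitz map $b:(F,\gamma_{\mathcal B})\to\mathbb R/3\mathbb Z$.

Choose $\eta\in(0,\frac12)$ with $(1+2\eta)/(1-2\eta)<c_0$. For $k=0,1,2$, let $Ex_k$ be a rational point within distance $\eta$ of the projection of $p(k)$. Given an instance of the cut problem, place its terminals at these points and regard its other nodes as new facilities. Edges of weight $0$ may be added to make the graph connected.

Placing all nodes with label $k$ at $Ex_k$ turns a cut into a location plan that costs at most $1+2\eta$ times as much.

Conversely, let a location plan be given. Choose $\sigma$ uniformly from $(\eta,1-\eta)$, and give node $i$ the label $k$ if $b(x_i)\in(k-1+\sigma,\,k+\sigma]$ modulo $3$. The terminals receive their prescribed labels. An edge $(i,j)$ is cut with probability at most $\gamma_{\mathcal B}(x_i,x_j)/(1-2\eta)$.

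The optimal location cost therefore lies between $1-2\eta$ and $1+2\eta$ times the optimal cut weight. The theorem follows with $c=c_0(1-2\eta)/(1+2\eta)$. □

Theorems 2 and 3 together give the classification.

**Corollary 2** *Assume $\mathrm P\neq\mathrm{NP}$, and fix a rational polygonal region $F$. For a fixed rational block norm, the multifacility Weber problem in $F$ is solvable in polynomial time if and only if $F$ has no hole. For a fixed polynomially computable norm, it is solvable up to an error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ if and only if $F$ has no hole.*

## 7 Conclusion and future research

We have determined the polygonal regions in which the multifacility Weber problem with barriers is polynomially solvable, assuming $\mathrm P\neq\mathrm{NP}$. The answer is the same for all polynomially computable norms and depends only on the topology of the region. In regions with holes, Theorem 2 optimizes over an entire homotopy class in polynomial time. An exact method or a heuristic therefore only has to search among these classes.

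We have not tried to keep the degrees of the polynomials small. It would be useful to have a direct algorithm that follows the drifts $D_x(\mu)$, and to determine the best approximation factor in the presence of holes.

The symmetry of the norm enters in Lemmas 2 and 3, and our results make no claim about nonsymmetric gauges. Hirai and Mizutani 2020 [13] showed that the multifacility problem for directed metrics can be NP-hard even on stars. The classification for gauges may therefore be different.
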